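# MATCHING PROBABILITIES ARE LOG-CONCAVE IN DATA-GENERATING EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Summary**

In a Data-Generating Experiment, a candidate law $Q$ is rated by the probability that $n$ observations simulated from it match the $n$ observed ones. It is shown that the $n$-th root of this probability is *concave* in $Q$, for every $n$ and every tolerance, both given the data and after averaging over them. The source of concavity is an inequality of Alexandrov–Fenchel type. It holds on the line for the Kolmogorov and Kuiper distances and the number of runs. In any separable metric space it holds for caliper matching, the Prokhorov distance and exponential Wasserstein weights. For continuous laws on the line, the average matching probability strictly increases along every segment leading to the true law. The power of the Smirnov and Kuiper tests with equal sample sizes is therefore strictly monotone along such segments. Concavity also implies that the expected transport cost between two samples is convex in each law. Finally, it gives a nearly exact variance bound for estimating very small matching probabilities by recombining simulated observations.

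*Some key words:* Alexandrov–Fenchel inequality; Approximate Bayesian Computation; Data-Generating Experiment; Lorentzian polynomials; Matching Support Probability; Monotone power; Network flows

## 1 Introduction

In a Data-Generating Experiment (DGE), the law $Q_\theta$ of an observation is accessible only through a sampler. Yatracos (2021) proposed to rate a candidate law $Q$ by the proportion of simulated samples $\mathbf Y=(Y_1,\dots,Y_n)$ that match the data $\mathbf x$, and to estimate $\theta$ by maximizing this proportion. A match means that the Kolmogorov distance $d_K$ between the two empirical c.d.fs is at most $\epsilon$. Two functions govern the method:

$$p_{\mathbf x}(Q)=Q^n\big[d_K(\hat F_{\mathbf x},\hat F_{\mathbf Y})\le\epsilon\big],\qquad \bar p(P,Q)=\int p_{\mathbf x}(Q)\,dP^n(\mathbf x). \tag{1}$$

The first is the Matching Support Probability. The second is its expectation when the data come from $P$.

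The method presumes that these functions rise towards a single summit, and that the summit of $\bar p(P,\cdot)$ is at $P$. Yatracos supports this with plots and with large-sample bounds (his Propositions 7.2 and 7.4), which do not compare two candidates at a given $n$. The same question arises in Approximate Bayesian Computation (ABC) without summaries, where $p_{\mathbf x}$ replaces the likelihood. It also arises in testing, since $1-\bar p$ is the power of Smirnov's two-sample test.

Three finite-sample results are presented.

a) *Concavity* (Proposition 5.1, the main result). For real observations, the maps

$$Q\mapsto p_{\mathbf x}(Q)^{1/n}\quad\text{and}\quad Q\mapsto\bar p(P,Q)^{1/n} \tag{2}$$

are concave on the set of all laws. The same holds on any sample space, for every matching criterion that can be expressed by a flow in a network. No regularity of the model is needed.

b) *Monotonicity* (Proposition 5.2). For continuous $P\ne Q$ and every non-trivial tolerance, $\bar p(P,(1-t)P+tQ)$ is strictly decreasing in $t$. This remains true for Kuiper's distance, and when a fixed number of observations may be discarded before matching.

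c) *Simulation cost* (Proposition 5.3). When the simulated observations are pooled and recombined, the number needed to estimate $p_{\mathbf x}(Q)$ is governed by the influence of a single observation instead of by $1/p_{\mathbf x}(Q)$. In Example 4.4, order $n$ simulated samples replace $\exp(cn^{1/3})$.

In the Gaussian limit, monotonicity follows from Anderson's (1955) theorem for every symmetric convex acceptance region; see Milbrodt and Strasser (1990) on the limiting Kolmogorov–Smirnov power function. For finite $n$ there is no such general principle (Example 4.6).

The published finite-sample results known to us concern the weaker property of unbiasedness. Massey (1950) showed that Kolmogorov's one-sample test is biased, and Lehmann (1951) constructed special unbiased two-sample tests. Gordon and Klebanov (2010) proved that Smirnov's test with equal sample sizes is unbiased at some level. Bubeliny (2011) showed that with unequal sizes it is biased at some level. Jurečková and Kalina (2012) discuss the problem for other rank tests.

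For ABC and minimum distance methods, Bernton *et al.* (2019a, b), Frazier (2020) and Legramanti *et al.* (2025) obtain concentration bounds and limit theorems. These do not describe the exact shape of the criterion.

For fixed $\mathbf x$ and the Kolmogorov distance, concavity can be read off the Brunn–Minkowski inequality, because a match places linear constraints on uniform order statistics. The difficulty lies in the average over $\mathbf x$, since averages of log-concave functions are usually not log-concave.

The tool that overcomes it is the theory of Lorentzian polynomials of Brändén and Huh (2020); see also Anari *et al.* (2024). Two further ingredients are borrowed. One is the exchange property of minimum-cost flows (Murota, 2003). The other is the device of complementing one side of a linking system (Kung, 1978; Schrijver, 1979), which Röhrle and Ulirsch (2024) combined with Lorentzian polynomials in a counting problem. What is added here is the use of these tools to integrate out a random sample, the analysis of equality behind b), and the variance bound in c).

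Sections 2 and 3 introduce the criteria and the notation. Applications and counterexamples are in Section 4, the results in Section 5 and the proofs in Section 6.

## 2 From Matching Distances to Matching Networks

Let $\mathcal X$ be a measurable space. A *matching cost* is a function $c(\mathbf x,\mathbf y)\in[0,\infty]$ of two samples of equal, arbitrary size, measurable for each size. Its *matching weight* is $W=e^{-c}$.

**Definition 2.1** *A matching cost $c$ is a network cost if, for every finite $E\subset\mathcal X$, there is a finite directed graph with the following properties.*

*(i) It has distinct nodes $a^+$ (entry) and $a^-$ (exit) for each $a\in E$, and possibly other nodes.*

*(ii) Each arc has a capacity in $\{0,1,\dots,\infty\}$ and a non-negative price per unit of flow.*

*(iii) For all samples $\mathbf x,\mathbf y$ from $E$ of equal size, $c(\mathbf x,\mathbf y)$ is the least price of an integer flow within the capacities in which, for each $i$, one unit enters at $x_i^+$ and one leaves at $y_i^-$. If there is no such flow, $c=\infty$.*

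When all prices are zero, $W$ is the indicator of a match.

In the examples below, capacities are infinite and prices are zero unless stated otherwise. A *bypass* is an arc of capacity $s$ between two extra nodes, the first fed by every entry and the second feeding every exit. It allows an equal number of observations, at most $s$, to be discarded from each sample.

For real observations write $E=\{a_1<\dots<a_L\}$ and

$$S(z)=\#\{i:x_i\le z\}-\#\{i:y_i\le z\}.$$

**($K_{k,s}$) Kolmogorov matching.** After discarding, $|S|\le k$ everywhere. Use a bypass, arcs $a_l^+\to a_l\to a_l^-$, and arcs of capacity $k$ in both directions between $a_l$ and $a_{l+1}$. The net flow from $a_l$ to $a_{l+1}$ must equal $S(a_l)$. The criterion in (1) is $K_{k,0}$ with $k=\lfloor n\epsilon\rfloor$.

**($V_{k,s}$) Kuiper matching.** After discarding, $\max S-\min S\le k$. Use the same network, but join the $a_l$ in a one-way cycle with capacities $k$. The flow on the cycle arc leaving $a_l$ is $S(a_l)$ plus a free constant. For $s=0$ this is the criterion of Kuiper (1960).

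For $k=1$ and no ties, the retained observations must alternate between the two samples. So $V_{1,s}$ holds exactly when the pooled sample has at least $2(n-s)$ runs in the sense of Wald and Wolfowitz (1940).

**($C_{r,s}$) Caliper matching** (Cochran and Rubin, 1973). In a separable metric space $(\mathcal X,d)$, all but at most $s$ observations of each sample can be paired at distances at most $r$. Use a bypass and an arc $a^+\to b^-$ whenever $d(a,b)\le r$. With $s=0$ this says that the $\infty$-Wasserstein distance is at most $r$. With $s=\lfloor nr\rfloor$ it says that the Prokhorov distance is at most $r$.

**($T$) Transport.** For a measurable, finite $\rho\ge0$, let

$$c(\mathbf x,\mathbf y)=\min_\sigma\sum_i\rho(x_i,y_{\sigma(i)}),$$

the minimum being over permutations. Use arcs $a^+\to b^-$ with prices $\rho(a,b)$.

## 3 The Matching Probability and the Reservoir Method

**Definition 3.1** *Fix laws $P_1,\dots,P_n$ on $\mathcal X$. For independent $X_i\sim P_i$ and $Y_i\sim Q_i$, the mixed matching probability and the matching probability are*

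$$M(Q_1,\dots,Q_n)=E\,W(\mathbf X,\mathbf Y),\qquad p(Q)=M(Q,\dots,Q). \tag{3}$$

The form $M$ is symmetric, and extends multilinearly to signed measures. We write $p_{\mathbf x}(Q)$ when $P_i=\delta_{x_i}$ for all $i$, and $\bar p(P,Q)$ when $P_i=P$ for all $i$. This agrees with (1).

The usual estimate of $p_{\mathbf x}(Q)$ compares $\mathbf x$ with each of $N_{rep}$ simulated samples. The same $N=nN_{rep}$ simulated observations contain many more samples.

**Definition 3.2** *For i.i.d. $Z_1,\dots,Z_N$ from $Q$, the Reservoir Matching Proportion is*

$$U_N=\binom Nn^{-1}\sum_{J\subset\{1,\dots,N\},\ |J|=n}W\big(\mathbf x,(Z_j)_{j\in J}\big). \tag{4}$$

This is a $U$-statistic (Hoeffding, 1948), unbiased for $p_{\mathbf x}(Q)$. Resampling of simulated data has been used in ABC before, for example by Picchini and Everitt (2019).

## 4 Applications

Examples 4.1–4.4 use the results of Section 5. Examples 4.5 and 4.6 show that the choice of criterion matters.

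**Example 4.1** (Mixtures of samplers) Let $Q_\theta=\sum_l\theta_lQ^{(l)}$, with arbitrary black-box components and $\theta$ in the simplex. For each criterion of Section 2 and every data set, $\theta\mapsto p_{\mathbf x}(Q_\theta)^{1/n}$ is concave. Every local maximum of the Matching Support Probability is thus global. With a log-concave prior, the ABC posterior is log-concave at every tolerance for which it is defined.

**Example 4.2** (Two-sample tests) Take two samples of size $n$ from continuous laws $P$ and $Q$. Consider any of these tests:

- Smirnov's test, rejecting when $\max|S|>k$, with $1\le k<n$;
- Kuiper's test, rejecting when $\max S-\min S>k$, with $1\le k<n$;
- the runs test, rejecting when there are fewer than $2j$ runs, with $2\le j\le n$.

For fixed $P$, the alternatives $Q$ at which the power is at most a given number form a convex set. The power increases strictly along every segment leaving $P$; comparing the two ends gives unbiasedness. Replacing one more observation from $P$ in the second sample by an observation from $Q$ never lowers the power.

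Summing over $k$ shows that $E\,d_K(\hat F_{\mathbf X},\hat F_{\mathbf Y})$ also increases strictly along these segments. This is the expected criterion of the Minimum Mean Matching Distance estimate of Yatracos (2021).

**Example 4.3** (Wasserstein criteria) Let $\mathcal W_q$ be the Wasserstein distance between two empirical measures of size $n$, with $1\le q<\infty$. In any separable metric space, the ABC likelihood with kernel $\exp(-\lambda\mathcal W_q^q)$, $\lambda>0$, is log-concave in $Q$. By Corollary 5.1, $E\,\mathcal W_q^q$ is convex in $Q$, whether the data are fixed or random. For $q=1$ and fixed data, this is the objective of the minimum expected Wasserstein estimator of Bernton *et al.* (2019b), with equal sample sizes.

**Example 4.4** (Small tolerances) Use $K_{k,0}$ with $13\ln n\le k<n$. Let the data come from a continuous $P$, and let $Q$ be continuous with $Q\ge bP$ for a fixed $b>0$.

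Matching patterns are closed walks of length $2n$ on a path with $2k+1$ vertices. The largest eigenvalue of this path is $2\cos\frac{\pi}{2k+2}$. Hence

$$E\,p_{\mathbf X}(Q)\le\bar p(P,P)\le2\sqrt n\,\exp\Big\{-\frac{\pi^2n}{4(k+1)^2}\Big\}.$$

For $k$ of order $n^{1/3}$, the usual method needs at least $\exp(cn^{1/3})$ simulated samples, for some $c>0$, to see one match.

Now put $h=\lceil k/2\rceil+1$. By Chernoff's bound, a given union of $h$ consecutive spacings of the data has $P$-mass below $h/(2n)$ with probability at most $e^{-h/6}$. So, with probability at least $1-ne^{-k/12}\to1$, all these unions have $Q$-mass at least $bk/(4n)$. On this event Proposition 5.3 gives, for $N_{rep}\ge48/b$,

$$\frac{\operatorname{Var}(U_N)}{p_{\mathbf x}(Q)^2}\le\exp\Big\{\frac{96\,n}{b\,N_{rep}}\Big\}-1 .$$

Relative error $\eta\le1$ is thus obtained from order $n/\eta^2$ simulated samples, throughout this range of tolerances.

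**Example 4.5** (The Kolmogorov distance in the plane) Let $n=2$, $\epsilon=1/2$ and $\mathbf x=((1,3),(3,1))$. Let $Q$ put masses $q_1,\dots,q_4$ on $(0,3),(1,0),(3,0),(0,1)$.

A pair of these points matches $\mathbf x$ exactly when its coordinatewise maximum dominates one of the data points. Thus

$$p_{\mathbf x}(Q)=2(q_1q_2+q_1q_3+q_3q_4).$$

This equals $1/2$ at $(\frac12,\frac12,0,0)$ and at $(0,0,\frac12,\frac12)$, but only $3/8$ at their midpoint. So $d_K$ in $R^2$ lacks the concavity that ($C_{r,s}$) and ($T$) have in every dimension.

**Example 4.6** (The Cramér–von Mises criterion) Let $n=3$, and record the pooled ordering as a word in the letters $X,Y$. Declare a match when the sum of $S^2$ over the pooled sample is at most 7. The non-matching words are $XXXYYY$, $XXYXYY$ and their images under $X\leftrightarrow Y$.

Let $P$ and $Q$ be piecewise uniform on four consecutive intervals, with masses $(a,\delta,0,a)$ and $(a,0,\delta,a)$, where $2a+\delta=1$. The probability of a word is $36$ times its coefficient in the non-commutative series

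$$e^{a(X+Y)}e^{\delta X}e^{\delta Y}e^{a(X+Y)} .$$

By the symmetry of the criterion, $e^{\delta X}e^{\delta Y}$ may be replaced by its average with $e^{\delta Y}e^{\delta X}$. This average equals

$$e^{\delta(X+Y)}+\frac{\delta^3}{12}\,(XXY+XYY+YXX+YYX-2XYX-2YXY)+O(\delta^4).$$

The cubic term contributes $a^3\delta^3/12$ to the coefficient of $XXXYYY$ and $-5a^3\delta^3/36$ to that of $XXYXYY$. Therefore

$$\bar p(P,Q)=\tfrac45+\tfrac12\delta^3+O(\delta^4),$$

while $\bar p(P,P)=\frac45$. For small $\delta$ a wrong law matches more often than the true one, although the acceptance region is symmetric and convex. See Sugiura *et al.* (2006) for the related bias of Wilcoxon's test.

## 5 Concavity and Monotonicity of Matching Probabilities

### 5.1 Assumptions and Results

Throughout, $n\ge2$ and the only standing assumption is

($\mathcal A$) $c$ is a network cost.

**Proposition 5.1** *For arbitrary laws $P_1,\dots,P_n$ on $\mathcal X$, the following hold.*

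*a) For all laws $Q_1,\dots,Q_n$,*

$$M(Q_1,Q_2,Q_3,\dots,Q_n)^2\ \ge\ M(Q_1,Q_1,Q_3,\dots,Q_n)\,M(Q_2,Q_2,Q_3,\dots,Q_n). \tag{5}$$

*b) The map $Q\mapsto p(Q)^{1/n}$ is concave. In particular, $p$ is log-concave.*

*c) For all laws $Q,Q'$,*

$$p(Q')\,p(Q)^{n-1}\le M(Q',Q,\dots,Q)^n. \tag{6}$$

These are the inequalities of Alexandrov–Fenchel, Brunn–Minkowski and Minkowski, with laws in place of convex bodies and matching probability in place of volume.

**Corollary 5.1** *If $c$ is finite, and $Y_1,\dots,Y_n$ are i.i.d. from $Q$, then $Q\mapsto E\,c(\mathbf X,\mathbf Y)\in[0,\infty]$ is convex.*

### 5.2 The path towards the true law

For $K_{k,s}$ and $V_{k,s}$ with continuous laws, $W$ depends only on the word formed by the pooled ordering. It is unchanged when the two letters are interchanged. If $P=Q$, all words are equally likely, so $\bar p(P,P)=p_0$ does not depend on $P$.

**Proposition 5.2** *Use $K_{k,s}$ or $V_{k,s}$, and assume $0<p_0<1$. Let $P\ne Q$ be continuous laws on $R$, and put $P_t=(1-t)P+tQ$.*

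*a) Let $m_j$ be the matching probability when $\mathbf X\sim P^n$, $j$ of the $Y_i$ come from $Q$ and the others come from $P$. Then*

$$p_0=m_0=m_1\ge m_2\ge\dots\ge m_n. \tag{7}$$

*b) The function $t\mapsto\bar p(P,P_t)$ is strictly decreasing on $[0,1]$.*

**Corollary 5.2** *Let $P\ne Q$ be laws without atoms on $R^d$. Project both samples on one independent, uniformly distributed direction, and match the projections as in Proposition 5.2. The probability that samples from $P$ and $P_t$ match equals $p_0$ at $t=0$ and is strictly decreasing on $[0,1]$.*

**Remark 5.1** Let a group act transitively on $\mathcal X$ and preserve $P$ and $c$, as rotations do for the uniform law on a sphere. Then $M(\delta_y,P,\dots,P)$ does not depend on $y$. By (6), $\bar p(P,Q)\le\bar p(P,P)$ for all $Q$, provided $\bar p(P,P)>0$. This applies to caliper matching and to transport, without projections.

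**Remark 5.2** Proposition 5.2 has three limits.

- In a curved, identifiable model it shows that the true $\theta$ is the unique maximizer of $\bar p$. It does not assert monotonicity along the curve.
- Equal sample sizes are needed in general (Bubeliny, 2011).
- Continuity is needed. For Bernoulli laws with parameters $u,v$, $n=2$ and $K_{1,0}$, the function $\bar p$ is largest at $v=u^2/\{u^2+(1-u)^2\}$.

### 5.3 Upper bound on the number of simulations

Fix $\mathbf x$ and $Q$ with $p=p_{\mathbf x}(Q)>0$. Define

$$g(y)=\frac{M(\delta_y,Q,\dots,Q)}{p},\qquad \kappa=\int g^2\,dQ,\qquad \bar g=\operatorname{ess\,sup}_Q g .$$

For an indicator criterion, $g$ is the $Q$-density of one simulated observation given a match. Since $\int g\,dQ=1$, we have $1\le\kappa\le\bar g$.

**Proposition 5.3** *a) If $N\ge2n\bar g$, then*

$$\frac{n^2(\kappa-1)}N\ \le\ \frac{\operatorname{Var}(U_N)}{p^2}\ \le\ \exp\Big\{\frac{4n^2\kappa}N\Big\}-1. \tag{8}$$

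*b) Use $K_{k,0}$ with $1\le k<n$, distinct $x_i$ and continuous $Q$. The data cut the line into $n+1$ spacings. Let $q$ be the least $Q$-mass of $\lceil k/2\rceil+1$ consecutive spacings. Then $\bar g\le6k/(nq)$.*

*c) For $K_{k,s}$, $V_{k,s}$ and $C_{r,s}$, a randomized algorithm computes $U_N$ within a factor $1\pm\eta$, with probability at least $1-\delta$, in time polynomial in $N$, $1/\eta$ and $\ln(1/\delta)$.*

The two sides of (8) have the same order when $\kappa\ge2$ and $N\ge n^2\kappa$.

## 6 Appendix

Let $V$ be a finite set and let $e_u$, $u\in V$, be the unit vectors. Consider a function $\nu$ with values in $R\cup\{\infty\}$, defined on the non-negative integer vectors $\gamma=(\gamma_u)_{u\in V}$ with a given sum. It is *M-convex* if the following holds. Whenever $\nu(\gamma),\nu(\gamma')<\infty$ and $\gamma_u>\gamma'_u$, there is $v$ with $\gamma_v<\gamma'_v$ and

$$\nu(\gamma-e_u+e_v)+\nu(\gamma'+e_u-e_v)\le\nu(\gamma)+\nu(\gamma'). \tag{9}$$

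Lorentzian polynomials form a class of homogeneous polynomials with non-negative coefficients, containing zero. Only the following properties are used.

**Proposition 6.1** *(Brändén and Huh, 2020: Theorem 3.14 for (i), Theorem 2.10 and Corollary 2.11 for (ii), the definition for (iii).)*

*(i) If $\nu$ is M-convex, then $\sum_\gamma e^{-\nu(\gamma)}w^\gamma/\gamma!$ is Lorentzian, where $\gamma!=\prod_u\gamma_u!$.*

*(ii) If $f$ is Lorentzian, so is $w'\mapsto f(Aw')$ for every matrix $A$ with non-negative entries. So is the derivative of $f$ in any non-negative direction.*

*(iii) The Hessian of a Lorentzian quadratic has at most one positive eigenvalue.*

The next lemma is classical (see Murota, 2003); its proof is included for completeness.

**Lemma 6.1** *In a network with capacities and prices as in Definition 2.1, let $\omega(b)$ be the least price of an admissible integer flow with net outflow $b_u$ at each node $u$. If $\omega(b),\omega(b')<\infty$ and $b_u>b'_u$, there is a node $v$ with $b_v<b'_v$ and*

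$$\omega(b-e_u+e_v)+\omega(b'+e_u-e_v)\le\omega(b)+\omega(b').$$

**Proof of Lemma 6.1:** Take optimal flows $\phi,\phi'$ for $b,b'$. They exist because deleting cycles does not raise the price.

Allow an arc $e$ to be crossed forwards if $\phi_e>\phi'_e$, and backwards if $\phi_e<\phi'_e$. Let $\mathcal R$ be the set of nodes that can be reached from $u$ in this way. Then $\phi\le\phi'$ on arcs leaving $\mathcal R$ and $\phi\ge\phi'$ on arcs entering it. Hence $\sum_{w\in\mathcal R}(b_w-b'_w)\le0$, and $\mathcal R$ contains a node $v$ with $b_v<b'_v$.

Along a simple path from $u$ to $v$, move $\phi_e$ one unit towards $\phi'_e$, and $\phi'_e$ one unit towards $\phi_e$. The new flows are admissible, and their sum is unchanged. Their net outflows are $b-e_u+e_v$ and $b'+e_u-e_v$. □

**Proof of Proposition 5.1:** a) Suppose first that all the laws are carried by a finite set $E$. Let $E_i$ be the support of $P_i$.

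*Step 1: an M-convex function.* To the network for $E$, add a node $(i,a)$ for each $i\le n$ and $a\in E_i$, joined to $a^+$ by a free arc. Let $I$ be the set of new nodes.

A vector $\xi\in\{0,1\}^I$ selects a sample $\mathbf x(\xi)$, with one copy of $a$ for each $(i,a)$ such that $\xi_{ia}=1$. A vector $\beta\in\{0,1,\dots\}^E$ lists the multiplicities of a sample $\mathbf y(\beta)$. When these samples have equal size, put

$$\gamma=(\mathbf 1-\xi,\ \beta),\qquad\nu(\gamma)=c(\mathbf x(\xi),\mathbf y(\beta)).$$

The coordinates of $\gamma$ sum to $|I|$, whatever the common sample size. Put $\nu=\infty$ at all other vectors with this sum.

We have $\nu(\gamma)=\omega(b)$, where $b$ equals $\xi$ on $I$, $-\beta$ on the exits and zero elsewhere. The condition $\gamma_u>\gamma'_u$ means $b'_u>b_u$. Apply Lemma 6.1 with $b$ and $b'$ interchanged. The node $v$ that it provides lies in $I$ or is an exit, since $b=b'$ elsewhere. The two new vectors lie coordinatewise between $\gamma$ and $\gamma'$, so they are again of the form above. This proves (9).

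By Proposition 6.1(i), the polynomial

$$\sum_{|\xi|=|\beta|}W(\mathbf x(\xi),\mathbf y(\beta))\ z^{\mathbf 1-\xi}\ \frac{w^\beta}{\beta!} \tag{10}$$

is Lorentzian in $(z,w)$, where $|\cdot|$ denotes the sum of coordinates.

*Step 2: integrating out the observed sample.* Substitute $z_{ia}=t_i/P_i(a)$ in (10), and multiply by the constant $\prod_{(i,a)\in I}P_i(a)$. The monomial $z^{\mathbf 1-\xi}$ becomes

$$\prod_it_i^{\,|E_i|-\sum_a\xi_{ia}}\ \prod_{(i,a)}P_i(a)^{\xi_{ia}} .$$

Extract the coefficient of $\prod_it_i^{|E_i|-1}$, by differentiating and then setting $t=0$. This retains the $\xi$ that choose exactly one point from each $E_i$, each weighted by its probability under $P_1\times\dots\times P_n$. By Proposition 6.1(ii), the result

$$f(w)=\sum_{|\beta|=n}E\,W(\mathbf X,\mathbf y(\beta))\frac{w^\beta}{\beta!}=\frac1{n!}M(w,\dots,w)$$

is Lorentzian.

*Step 3: the inequality.* Differentiate $f$ in the directions $Q_3,\dots,Q_n$. The resulting quadratic is Lorentzian, and its Hessian is the bilinear form $M(\cdot,\cdot,Q_3,\dots,Q_n)$. By Proposition 6.1(iii), the $2\times2$ Gram matrix of $Q_1,Q_2$ for this form is not positive definite. Its diagonal is non-negative, so its determinant is at most zero. This is (5).

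For general laws, replace each $P_i$ and each $Q_j$ by the empirical law of an independent sample of size $L$. The three terms in (5) become $V$-statistics with a bounded kernel. They converge in probability to the original terms as $L\to\infty$, so (5) persists.

b) Let $\Delta=Q'-Q$, $R_t=Q+t\Delta$ and $\psi(t)=p(R_t)$. The function $\psi$ is a non-negative combination of the polynomials $t^j(1-t)^{n-j}$. So it either vanishes identically or is positive on $(0,1)$.

Fix $t\in(0,1)$ and let $B=M(\cdot,\cdot,R_t,\dots,R_t)$. By a), the Gram determinant of $(Q,Q')$ for $B$ is at most zero. The same then holds for the linear combinations $(R_t,\Delta)$. Since

$$\psi=B(R_t,R_t),\qquad\psi'=nB(R_t,\Delta),\qquad\psi''=n(n-1)B(\Delta,\Delta),$$

it follows that $\psi\psi''\le(1-1/n)(\psi')^2$. Where $\psi>0$, this says $(\psi^{1/n})''\le0$.

c) If $p(Q)>0$, the concave function $\psi^{1/n}$ lies below its tangent at zero. At $t=1$ this reads

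$$p(Q')^{1/n}\le p(Q)^{1/n-1}M(Q',Q,\dots,Q).$$

If $p(Q)=0$, there is nothing to prove. □

**Proof of Corollary 5.1:** For $\lambda>0$, $\lambda c$ is a network cost. Hence

$$\frac n\lambda\Big\{1-\big(Ee^{-\lambda c}\big)^{1/n}\Big\}$$

is convex in $Q$. As $\lambda\downarrow0$, we have $Ee^{-\lambda c}\to1$, and $(1-Ee^{-\lambda c})/\lambda\uparrow Ec$ by monotone convergence. So the displayed expression tends to $Ec$. A pointwise limit of convex functions is convex. □

Strictness in Proposition 5.2 requires one more lemma. Let $\Gamma(z,v)$ be the matching probability when $Y_1=z$, $Y_2=v$, and the other $2n-2$ observations are uniform on $(0,1)$. Write $\Gamma h(z)=\int_0^1\Gamma(z,v)h(v)\,dv$.

**Lemma 6.2** *For $K_{k,s}$ or $V_{k,s}$ with $0<p_0<1$, the space*

$$\mathcal N=\{h\in L^\infty(0,1):\ \Gamma h\text{ is a.e. constant}\}$$

*has finite dimension.*

**Proof of Lemma 6.2:** For $v\le z$, condition on the numbers of $X$'s and $Y$'s in the three intervals cut by $v$ and $z$. This shows that $\Gamma(z,v)=A(z,v)$, with $A$ a polynomial. For $v\ge z$, symmetry gives $\Gamma(z,v)=A(v,z)$. Put $D(z,v)=A(z,v)-A(v,z)$.

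*Step 1: for all words $\alpha,\beta$ with $n-1$ letters $X$ and $n-2$ letters $Y$ in total,*

$$W(\alpha YXY\beta)\ge\max\{W(\alpha YYX\beta),\ W(\alpha XYY\beta)\}. \tag{11}$$

Suppose one of the words on the right matches, after discarding some letters.

If its three middle letters are all retained, make the same deletions in the word on the left. Along $YXY$, the function $S$ takes only the values it has just before and just after these three letters. So no constraint is violated.

Otherwise, what remains of the three letters is one of $\emptyset,X,Y,XY,YX,YY$. Each is a subword of $YXY$, so the same retained word can be obtained on the left. This proves (11).

*Step 2: $D\not\equiv0$.* Suppose $D\equiv0$. Then $\Gamma$ is a symmetric polynomial, and at $z=1/2$,

$$2\Gamma(z,z+\delta)-\Gamma(z,z)-\Gamma(z+\delta,z+\delta)=O(\delta^2). \tag{12}$$

Evaluate the left side by conditioning on the other observations. There is no contribution if $(z,z+\delta)$ contains none of them, or a single $Y$. It contains two or more with probability $O(\delta^2)$. If it contains a single $X$, the contribution is

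$$2W(\alpha YXY\beta)-W(\alpha YYX\beta)-W(\alpha XYY\beta),$$

where $\alpha$ and $\beta$ are the words on its two sides. This is non-negative by (11), and each pair $(\alpha,\beta)$ occurs with probability of exact order $\delta$.

So (11) and (12) force the three weights to be equal, for all $\alpha,\beta$. The same holds with the letters interchanged. Every adjacent pair of letters lies in a window of three, so $W$ is invariant under adjacent transpositions. Then $W$ is constant, contrary to $0<p_0<1$.

*Step 3: finite dimension.* Write

$$\Gamma h(z)=\int_0^1A(v,z)h(v)\,dv+\mathcal Th(z),\qquad \mathcal Th(z)=\int_0^zD(z,v)h(v)\,dv .$$

The first term is a polynomial in $z$ of degree at most $2n-2$. So $\mathcal T$ maps $\mathcal N$ into a finite-dimensional space, and it suffices to show that $\ker\mathcal T$ has finite dimension.

Expand

$$D(z,v)=\sum_{j=j_0}^Jd_j(z)\frac{(z-v)^j}{j!},$$

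with polynomials $d_j$ and $d_{j_0}\not\equiv0$. Let $H$ be the $(J+1)$-fold integral of $h$ from zero. The equation $\mathcal Th=0$ becomes

$$\sum_{j=j_0}^Jd_j(z)H^{(J-j)}(z)=0 .$$

The zeros of $d_{j_0}$ cut $(0,1)$ into finitely many intervals. On each of them this linear differential equation has a finite-dimensional space of solutions. Since $H$ determines $h$, the kernel has finite dimension. □

**Proof of Proposition 5.2:** a) We have $\bar p(P_t,P_t)=p_0$ for all $t\in[0,1]$. Differentiate at $t=0$ and use the symmetry of $W$ between the two samples. This gives $2n(m_1-m_0)=0$.

By (5), $m_j^2\ge m_{j-1}m_{j+1}$. If all the $m_j$ are positive, the ratios $m_{j+1}/m_j$ are non-increasing and the first equals one, which proves (7). In general, replace $Q$ by $P_t$ with $t<1$, for which $m_j\ge(1-t)^jp_0>0$, and let $t\uparrow1$.

b) The function $\bar p(P,P_t)^{1/n}$ is concave by Proposition 5.1. Its derivative at zero vanishes because $m_0=m_1$. It is therefore non-increasing, and this holds for every pair of continuous laws.

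Suppose it is not strictly decreasing. Then the polynomial $\bar p(P,P_t)$ is constant on an interval, and hence identically $p_0$. For $0\le u\le t\le1$, the law $P_u$ lies on the segment from $P_t$ to $P$. By symmetry and the monotonicity just proved,

$$p_0=\bar p(P_t,P)\le\bar p(P_t,P_u)\le p_0 .$$

Since $\bar p(P_u,P_t)$ is a polynomial in $(u,t)$, it follows that

$$\bar p(P_u,P_t)=p_0\quad\text{for all real }u,t. \tag{13}$$

Let $\mu=Q-P$, and let $t^*$ be the largest $t$ for which $P+t\mu$ is a non-negative measure. Since $\mu$ has a non-zero negative part, $1\le t^*<\infty$. For $0<u<t^*$, $P_u$ is a continuous law and

$$-\frac{P_u}{t^*-u}\le\mu\le\frac{P_u}u .$$

So $\mu$ has a bounded density with respect to $P_u$. Compose this density with the quantile function of $P_u$, and call the result $h_u$. Then $\int_0^1h_u=0$ and

$$\|h_u\|_1=|\mu|(R)\le2,\qquad\|h_u\|_\infty\ge\frac1{t^*-u}. \tag{14}$$

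The last inequality holds because otherwise $P_t$ would be non-negative for some $t>t^*$.

Let $\ell$ be the uniform law on $(0,1)$. For bounded $h$ with mean zero, $\bar p(\ell,(1+\tau h)\ell)$ has a local maximum at $\tau=0$. Its coefficient of $\tau^2$ is $\binom n2\langle h,\Gamma h\rangle$. Hence the form $\langle h,\Gamma h\rangle$ is negative semidefinite on such functions.

The quantile function of $P_u$ is strictly increasing, so it preserves words. It carries $\ell$ to $P_u$ and $(1+\tau h_u)\ell$ to $P_{u+\tau}$. By (13), $\langle h_u,\Gamma h_u\rangle=0$. The Cauchy–Schwarz inequality for semidefinite forms then gives $\langle h,\Gamma h_u\rangle=0$ for every bounded $h$ with mean zero. Thus $h_u\in\mathcal N$.

By Lemma 6.2, the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are equivalent on $\mathcal N$. This contradicts (14) as $u\uparrow t^*$. □

**Proof of Corollary 5.2:** Two independent draws from a law without atoms are almost surely distinct, and then have equal projections only for a null set of directions. By Fubini's theorem, both projected laws are continuous for almost every direction.

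The characteristic functions of $P$ and $Q$ differ on an open set, so the projected laws differ for a set of directions of positive measure. Apply Proposition 5.2 to those directions. For almost every other direction the matching probability is constantly $p_0$. Integrate over the direction. □

**Proof of Proposition 5.3:** a) The lower bound is the variance of the projection of $U_N/p$ on sums of functions of single observations. That projection is $1+\frac nN\sum_j\{g(Z_j)-1\}$.

For the upper bound, let $\hat Q$ be the empirical law of the $Z_j$. Since $W\ge0$ and $N\ge2n$,

$$U_N\le\frac{N^n}{N(N-1)\cdots(N-n+1)}\,p_{\mathbf x}(\hat Q)\le e^{n^2/N}p_{\mathbf x}(\hat Q).$$

Apply (6) with $Q'=\hat Q$:

$$\frac{p_{\mathbf x}(\hat Q)}p\le\Big(\frac1N\sum_jg(Z_j)\Big)^n\le\exp\Big\{\frac nN\sum_j(g(Z_j)-1)\Big\}.$$

Now $2n(g-1)/N\le1$ almost surely, and $e^z\le1+z+z^2$ for $z\le1$. Therefore

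$$\frac{EU_N^2}{p^2}\le e^{2n^2/N}\Big(1+\frac{4n^2(\kappa-1)}{N^2}\Big)^N\le e^{4n^2\kappa/N}.$$

Since $EU_N=p$, (8) follows.

b) Given $Y_2,\dots,Y_n$, let $\mathcal C$ be the set of $y$ that complete them to a matching sample. Let $S'$ be the count difference between $\mathbf x$ and $(Y_2,\dots,Y_n)$. Almost surely it moves from 0 to 1 by unit steps. A point $y$ belongs to $\mathcal C$ exactly when $|S'|\le k$ to the left of $y$ and $|S'-1|\le k$ from $y$ on.

If $\mathcal C$ is not empty, it is therefore an interval. Its left end is the point where $S'$ leaves $-k$ for the last time, or $-\infty$. Its right end is the point where $S'$ first reaches $k+1$, or $+\infty$. Finite ends are data points.

Count the upward steps of $S'$. With two finite ends, $\mathcal C$ contains at least $2k$ spacings. With one finite end it contains at least $k+1$, and with none it contains all of them. In every case it consists of at least $k+1$ consecutive spacings.

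Fix $y$ inside a spacing. At most two blocks $B$ of $\lceil k/2\rceil+1$ consecutive spacings begin or end with that spacing. If $y\in\mathcal C$, one of these blocks lies in $\mathcal C$. Hence

$$p\,g(y)=\Pr[y\in\mathcal C]\le\sum_B\frac{E\,Q(B\cap\mathcal C)}{Q(B)}=\sum_B\frac{\Pr[\text{match},\ Y_1\in B]}{Q(B)} .$$

The interior of $B$ contains $\lceil k/2\rceil$ data points, so a matching sample has at most $\lceil k/2\rceil+2k\le3k$ points there. By exchangeability, each numerator is at most $3kp/n$. The bound follows.

c) Keep $\mathbf x$ fixed, and give each $Z_j$ a terminal node of its own, fed by the exit at its location. By Lemma 6.1, the matching subsets $J$ in (4) satisfy the basis exchange axiom. If there is at least one, they are the bases of a matroid.

Whether a given set lies in some matching subset is a flow feasibility problem with lower bounds, solvable in polynomial time. This detects the case $U_N=0$ and supplies an independence oracle.

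Anari *et al.* (2024) prove that, given such an oracle, the number of bases of a matroid on $N$ elements can be approximated within a factor $1\pm\eta$, with probability at least $1-\delta$, in time polynomial in $N$, $1/\eta$ and $\ln(1/\delta)$. Divide this number by $\binom Nn$. □

## References

[1] Anari, N., Liu, K., Oveis Gharan, S. and Vinzant, C. (2024) Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *Ann. Math.* **199**, 259-299.

[2] Anderson, T. W. (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170-176.

[3] Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019a) Approximate Bayesian computation with the Wasserstein distance. *JRSS B* **81**, 235-269.

[4] Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019b) On parameter estimation with the Wasserstein distance. *Information and Inference* **8**, 657-676.

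[5] Brändén, P. and Huh, J. (2020) Lorentzian polynomials. *Ann. Math.* **192**, 821-891.

[6] Bubeliny, P. (2011) Some notes on biasedness and unbiasedness of two-sample Kolmogorov-Smirnov test. arXiv:1106.5598.

[7] Cochran, W. G. and Rubin, D. B. (1973) Controlling bias in observational studies: a review. *Sankhyā A* **35**, 417-446.

[8] Frazier, D. T. (2020) Robust and efficient approximate Bayesian computation: a minimum distance approach. arXiv:2006.14126.

[9] Gordon, A. Y. and Klebanov, L. B. (2010) On a paradoxical property of the Kolmogorov–Smirnov two-sample test. *IMS Collections* **7**, 70-74.

[10] Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293-325.

[11] Jurečková, J. and Kalina, J. (2012) Nonparametric multivariate rank tests and their unbiasedness. *Bernoulli* **18**, 229-251.

[12] Kuiper, N. H. (1960) Tests concerning random points on a circle. *Proc. Kon. Ned. Akad. Wetensch. A* **63**, 38-47.

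[13] Kung, J. P. S. (1978) Bimatroids and invariants. *Adv. Math.* **30**, 238-249.

[14] Legramanti, S., Durante, D. and Alquier, P. (2025) Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. *Ann. Statist.* **53**, 37-60.

[15] Lehmann, E. L. (1951) Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.* **22**, 165-179.

[16] Massey, F. J. (1950) A note on the power of a non-parametric test. *Ann. Math. Statist.* **21**, 440-443.

[17] Milbrodt, H. and Strasser, H. (1990) On the asymptotic power of the two-sided Kolmogorov-Smirnov test. *J. Statist. Plann. Inference* **26**, 1-23.

[18] Murota, K. (2003) *Discrete Convex Analysis.* SIAM, Philadelphia.

[19] Picchini, U. and Everitt, R. G. (2019) Stratified sampling and bootstrapping for approximate Bayesian computation. arXiv preprint.

[20] Röhrle, F. and Ulirsch, M. (2024) Logarithmic concavity of bimatroids. arXiv preprint.

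[21] Schrijver, A. (1979) Matroids and linking systems. *J. Combin. Theory B* **26**, 349-369.

[22] Sugiura, N., Murakami, H., Lee, S. K. and Maeda, Y. (2006) Biased and unbiased two-sided Wilcoxon tests for equal sample sizes. *Ann. Inst. Statist. Math.* **58**, 93-100.

[23] Wald, A. and Wolfowitz, J. (1940) On a test whether two samples are from the same population. *Ann. Math. Statist.* **11**, 147-162.

[24] Yatracos, Y. G. (2021) Learning with Matching in Data-Generating Experiments. Preprint, June 20, 2021.
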